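# Sharp trust region bounds for conjugate gradient algorithms without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Feng proved global convergence of a conjugate gradient algorithm without a Lipschitz gradient. They used Wolfe steps, sufficient descent and the trust region property $\|d_k\|\le c\|h_k\|$, where $h_k$ is the gradient. We keep the first two conditions and determine exactly which sequences $c_k$ can replace $c$. Suppose first that the conjugate gradient parameters $\beta_k$ are nonnegative. For functions of at least three variables that are bounded below and whose gradients have a prescribed concave modulus of continuity, the answer is an explicit integral test. It reduces to Zoutendijk's series in the Lipschitz case and is strictly more demanding for every weaker modulus. For $C^1$ functions of at least two variables with a bounded level set, failure is possible exactly when $1/c_k$ is summable along a subsequence and its sums over the gaps tend to zero. In both settings, a nondecreasing sequence guarantees convergence if and only if $\sum c_k^{-2}=\infty$. If $\beta_k$ may be negative, every sequence $c_k\to\infty$ allows failure on a convex $C^1$ function of two variables. The examples choose $\beta_k$ freely and are not runs of the Liu–Feng algorithm.

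**Keywords** Conjugate gradient · Global convergence · Trust region property · Zoutendijk condition

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$
where $f$ has a continuous gradient $h$ that need not be Lipschitz. Liu and Feng [1] solve (1) by a conjugate gradient (CG) algorithm with the weak Wolfe–Powell (WWP) line search. Its directions satisfy the sufficient descent property
$$h_k^Td_k\le -z\|h_k\|^2\tag{2}$$
and the trust region property
$$\|d_k\|\le c_k\|h_k\|\tag{3}$$
with a constant $c_k=c$. They deduce that $\liminf\|h_k\|=0$ when the level set is bounded. The algorithms in [2, 3] also avoid Lipschitz continuity by keeping the angle between $d_k$ and $-h_k$ away from $\pi/2$, a principle that goes back to [4, 5].

With a Lipschitz gradient, a much weaker bound suffices. Zoutendijk's condition [6] gives convergence whenever $\sum c_k^{-2}=\infty$. It is therefore natural to ask how much of (3) is needed once Lipschitz continuity is dropped. Under (2) and the WWP line search, we obtain three answers.

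- Let $\beta_k\ge0$ and $n\ge3$, and let $f$ be bounded below with a prescribed gradient modulus. Convergence is guaranteed if and only if the integral (7) diverges for every $\kappa>0$ (Theorem 1). Unlike Zoutendijk's series, this test can depend on the order of the numbers $c_k$.
- Let $\beta_k\ge0$ and $n\ge2$, and let $f$ be $C^1$ with a bounded level set, as in [1]. Theorem 3 gives the exact test. In particular, $c_k$ may grow like $\sqrt k$.
- Without the sign condition, and with the same assumption on $f$, convergence is guaranteed if and only if $\liminf c_k<\infty$ (Theorem 4). Theorem 2 gives the corresponding test for a prescribed modulus.

Section 2 treats a prescribed modulus, and Sect. 3 treats continuously differentiable functions. Section 4 evaluates the tests for particular sequences. Section 5 discusses the scope of the results.

## 2 Gradients with a prescribed modulus

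The closest earlier criteria assume a Lipschitz gradient. Dai et al. [7] showed that a two-term CG method with descent directions and strong Wolfe steps converges if $\sum\|h_k\|^4/\|d_k\|^2=\infty$. Dai [8] gave a sufficient condition on $\beta_k$, together with an example showing that it is in a sense necessary.

We use two ideas from that literature. Gilbert and Nocedal [9] observed that $\beta_k\ge0$ makes the unit search direction change slowly when the gradients stay away from zero. Counterexamples that prescribe the iterates first and interpolate a function afterwards appear in [10–12]. In particular, Mascarenhas [11] uses Whitney extension, and Diao [12] uses unit gradients orthogonal to the preceding steps.

Throughout, $\|\cdot\|$ is the Euclidean norm, $f_k=f(x_k)$, $h_k=h(x_k)$ and $y_k=h_{k+1}-h_k$. We fix arbitrary constants $0<\mu<\frac12$, $\mu<\nu<1$ and $0<z\le1$. We also fix a sequence $c_k\ge1$ with $c_0=1$, and write
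$$a_k=1/c_k .$$

**Algorithm 1** (general scheme)

*Step 0.* Choose $x_0$. Put $d_0=-h_0$ and $k=0$.

*Step 1.* Stop if $h_k=0$.

*Step 2.* Choose $\alpha_k>0$ satisfying the WWP conditions
$$f(x_k+\alpha_kd_k)\le f_k+\mu\alpha_kh_k^Td_k,\tag{4}$$
$$h(x_k+\alpha_kd_k)^Td_k\ge\nu h_k^Td_k.\tag{5}$$

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.

*Step 4.* Choose any $d_k$ satisfying (2) and (3), and go to Step 1.

A run *fails* if it is infinite and $\inf_k\|h_k\|>0$. It is *nonnegative* if, for $k\ge1$,
$$d_k=-h_k+\beta_kd_{k-1}+\gamma_ky_{k-1},\qquad \beta_k\ge0,\qquad \sup_k|\gamma_k|<\infty.\tag{6}$$

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. The last requirement is a normalization: adding $t$ to a nonzero concave modulus changes it by at most a constant factor on bounded intervals. The inverse $\Phi=\omega^{-1}$ is increasing and convex.

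**Assumption 1** The function $f$ is $C^1$, and $\Psi=\{x\mid f(x)\le f_0\}$ is bounded.

**Assumption 2** The function $f$ is $C^1$ and bounded below, and there is $L$ such that $\|h(x)-h(x')\|\le L\omega(\|x-x'\|)$ for all $x,x'\in\Psi$.

By uniform continuity on $\Psi$, Assumption 1 implies Assumption 2 for some modulus. Our examples are built in two or three variables. They extend to higher dimensions by adding half the squared norm of the remaining variables.

An *interval* is a set of consecutive nonnegative integers. We write $a(I)=\sum_{k\in I}a_k$, and similarly for other sequences. Let $\mathcal I(\lambda)$ be the family of maximal intervals in $\{k\mid a_k>\lambda\}$. With $\Phi(\infty)=\infty$, define
$$Z_\omega(\kappa)=\int_0^1\sum_{I\in\mathcal I(\lambda)}\Phi\big(\kappa\,a(I)\big)\,d\lambda,\qquad\kappa>0.\tag{7}$$
For $\omega(t)=t$ this equals $\kappa\sum a_k^2$. We shall relate (7) to the following system for positive numbers $\ell_k$:
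$$\sum_ka_k\ell_k<\infty,\qquad \kappa\,a(I)\le\omega(\ell(I))\quad\text{for every finite interval }I.\tag{8}$$

**Lemma 1** *Let Assumption 2 hold, consider a failing run, and put $\ell_k=\|x_{k+1}-x_k\|$. Then $\sum a_k\ell_k<\infty$, and there is $\kappa>0$ with $\kappa a_k\le\omega(\ell_k)$ for all $k$. If the run is nonnegative, then (8) holds for some $\kappa>0$.*

*Proof* Put
$$\epsilon=\inf_k\|h_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad v_k=\frac{h_k}{\|h_k\|},\qquad b_k=\frac{\|h_k\|}{\|d_k\|}\ge a_k.$$
By (2), $-v_k^Tu_k\ge zb_k$. Hence (4) gives $f_k-f_{k+1}\ge\mu\epsilon za_k\ell_k$, so $\sum a_k\ell_k<\infty$. From (5),
$$zb_k\le|v_k^Tu_k|\le\frac{\|y_k\|}{(1-\nu)\epsilon}\le\frac{L\,\omega(\ell_k)}{(1-\nu)\epsilon}.\tag{9}$$
This proves the first assertion.

Now assume (6), and let $m_k=v_k-\gamma_ky_{k-1}/\|h_k\|$. Dividing (6) by $\|d_k\|$ gives
$$u_k=\rho_ku_{k-1}-b_km_k,\qquad\rho_k\ge0.$$
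Let $I=[i,j]$. Any two of $x_i,\dots,x_{j+1}$ are within distance $\ell(I)$, and $\|v_k-v_i\|\le2\|h_k-h_i\|/\epsilon$. Together with (9), this gives a constant $K$, independent of $I$, such that $\delta=K\omega(\ell(I))$ satisfies
$$b_k\le\delta,\quad|v_i^Tu_k|\le\delta\quad(i\le k\le j),\qquad\|m_k-v_i\|\le\delta\quad(i<k\le j).$$

Suppose that $\delta\le\frac16$, and let $i<k\le j$. Since $\rho_k\ge0$, we have $\rho_k=\|u_k+b_km_k\|$, so $|\rho_k-1|\le2b_k$. Therefore
$$v_i^T(u_{k-1}-u_k)=b_kv_i^Tm_k-(\rho_k-1)v_i^Tu_{k-1}\ge(1-3\delta)b_k\ge\tfrac12b_k.$$
The left sides sum to $v_i^T(u_i-u_j)\le2\delta$. Thus $a(I)\le b_i+4\delta\le5\delta$. For every value of $\delta$ we conclude that
$$\min\{a(I),1\}\le6K\omega(\ell(I)).\tag{10}$$

If $a(I)>1$, then $I$ contains at least $a(I)/3$ disjoint intervals $J$ with $a(J)\ge1$, because $a_k\le1$. Applying (10) to each of them yields
$$\omega(\ell(I))\ge\ell(I)\ge\tfrac13\,\Phi\big(1/(6K)\big)\,a(I).$$
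This and (10) prove (8). □

The next lemma eliminates the unknown step lengths. Its proof uses the greedy algorithm of Edmonds [13].

**Lemma 2** *For a given $\kappa>0$, system (8) has a positive solution if and only if $Z_\omega(\kappa)<\infty$.*

*Proof* For a set $A$ of indices, let $F(A)=\sum_I\Phi(\kappa a(I))$, where $I$ ranges over the maximal intervals in $A$. If (8) holds, then $\ell(A)\ge F(A)$ for every $A$, infinite intervals being handled by a limit. Hence
$$\sum_ka_k\ell_k=\int_0^1\ell(\{k\mid a_k>\lambda\})\,d\lambda\ge Z_\omega(\kappa).$$

Conversely, let $Z_\omega(\kappa)<\infty$. For finite $A$ and $k\notin A$,
$$F(A\cup\{k\})-F(A)=\Phi(p+\kappa a_k+q)-\Phi(p)-\Phi(q).$$
Here $p$ and $q$ are the values of $\kappa a(I)$ for the maximal intervals of $A$ adjacent to $k$ on the left and right, or zero if there is no such interval. By convexity, this increment is nondecreasing in $p$ and $q$. It is therefore nondecreasing in $A$ and at least $\Phi(\kappa a_k)$.

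List $0,\dots,N$ in nonincreasing order of $a_k$. Let $A_k$ be the set of indices listed before $k$, and put $\ell_k^N=F(A_k\cup\{k\})-F(A_k)$. For an interval $I\subset[0,N]$,
$$\ell^N(I)\ge\sum_{k\in I}\Big[F\big((A_k\cap I)\cup\{k\}\big)-F(A_k\cap I)\Big]=\Phi(\kappa a(I)).$$
Each set $\{k\le N\mid a_k>\lambda\}$ is an initial part of the list, so $\ell^N$ and $F$ agree on it. Integration in $\lambda$ gives $\sum_{k\le N}a_k\ell_k^N\le Z_\omega(\kappa)$. In particular,
$$\Phi(\kappa a_k)\le\ell_k^N\le Z_\omega(\kappa)/a_k.$$
Along a diagonal subsequence, $\ell_k^N$ converges for every $k$. The limit is positive and satisfies (8) by Fatou's lemma. □

For the examples, let $u_k$ be unit vectors such that the angle between $u_{k-1}$ and $u_k$ is $\varphi_k=\arcsin a_k$. Define
$$g_0=-u_0,\qquad g_k=\frac{\cos\varphi_k\,u_{k-1}-u_k}{a_k}\quad(k\ge1).\tag{11}$$
Direct calculation gives
$$\|g_k\|=1,\qquad g_k^Tu_k=-a_k,\qquad g_{k+1}^Tu_k=0.\tag{12}$$

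**Lemma 3** *Let $x_{k+1}=x_k+\ell_ku_k$ with $\ell_k>0$. Suppose that a $C^1$ function satisfies $h(x_k)=g_k$ and $f_k-f_{k+1}\ge a_k\ell_k/2$ for all $k$. Then $d_k=u_k/a_k$ defines a failing nonnegative run with*
$$\gamma_k=0,\qquad\|h_k\|=1,\qquad\|d_k\|=c_k,\qquad h_k^Td_k=-1,\qquad h_{k+1}^Td_k=0.\tag{13}$$

*Proof* We have $d_0=-g_0$. Formula (11) gives (6) with $\beta_k=a_{k-1}\cos\varphi_k/a_k\ge0$ and $\gamma_k=0$. The rest of (13) follows from (12) and implies (2), (3) and (5). Finally, $\alpha_k=a_k\ell_k$, so (4) holds because $\mu<\frac12$. □

We use the Whitney–Glaeser extension theorem in the following form [14, 15]. Let $E\subset\mathbb R^n$, and let $\tilde f:E\to\mathbb R$ and $g:E\to\mathbb R^n$ satisfy, for some $M$ and all $x,x'\in E$,
$$\begin{aligned}\|g(x')-g(x)\|&\le M\omega(\|x'-x\|),\\ |\tilde f(x')-\tilde f(x)-g(x)^T(x'-x)|&\le M\|x'-x\|\,\omega(\|x'-x\|).\end{aligned}\tag{14}$$
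Then there is $G\in C^1(\mathbb R^n)$ with $G=\tilde f$ and $\nabla G=g$ on $E$, whose gradient has modulus $M'\omega$ on $\mathbb R^n$ for some $M'$.

**Theorem 1** *Let $n\ge3$ and let $\omega$ be a modulus. Some function satisfying Assumption 2 has a failing nonnegative run if and only if $Z_\omega(\kappa)<\infty$ for some $\kappa>0$. In that case the run can be chosen to satisfy (13).*

*Proof* Necessity follows from Lemmas 1 and 2. For sufficiency we construct a helix in $\mathbb R^3$. The letter $C$ denotes constants independent of the indices.

**Directions.** For $k\ge1$, define $\tau_k\in(0,\pi]$ by $\cos^2(\tau_k/2)=\cos\varphi_k$. Then $\sin^2(\tau_k/2)=1-\cos\varphi_k\le a_k^2$, so $\tau_k\le\pi a_k$. Put $t_0=0$, $t_k=t_{k-1}+\tau_k$ and
$$u_k=\tfrac1{\sqrt2}(\cos t_k,\sin t_k,1),\qquad v(t)=(\sin t,-\cos t,0).$$
We have $u_k^Tu_{k-1}=\cos\varphi_k$ and $u_{k-1}-u_k=2\sin(\varphi_k/2)\,v(t_k-\tau_k/2)$. Thus (11) becomes
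$$g_k=\frac{v(t_k-\tau_k/2)}{\cos(\varphi_k/2)}-\tan(\varphi_k/2)\,u_{k-1}.$$
Hence $\|g_k-v(t_k)\|\le Ca_k$. This also holds for $k=0$, since $a_0=1$. It follows that
$$\|g_i-g_j\|\le C\,a([i,j])\qquad(i\le j).\tag{15}$$

**Points and values.** Lemma 2 provides a solution $\bar\ell$ of (8). Put $\ell_k=\bar\ell_k+\Phi(\kappa a_{k+1})$. Since
$$\sum_ka_k\Phi(\kappa a_{k+1})\le2\sum_ka_k\Phi(\kappa a_k)\le2\sum_ka_k\bar\ell_k<\infty,$$
we may define
$$x_0=0,\qquad x_{k+1}=x_k+\ell_ku_k,\qquad f_k=\tfrac12\sum_{m\ge k}a_m\ell_m.$$
Let $i<j$ and $\Lambda=\ell([i,j-1])$. The third coordinate shows that $\Lambda\le\sqrt2\,\|x_j-x_i\|$. Both $\kappa a([i,j-1])$ and $\kappa a_j$ are at most $\omega(\Lambda)$. By (12) and (15), for $p,k\in[i,j]$,
$$\|g_p-g_k\|\le C\omega(\Lambda),\qquad|g_p^Tu_k|\le a_k+\|g_p-g_k\|\le C\omega(\Lambda).$$
Consequently, for both $p=i$ and $p=j$,
$$|f_j-f_i-g_p^T(x_j-x_i)|\le\sum_{k=i}^{j-1}\ell_k\big(\tfrac12a_k+|g_p^Tu_k|\big)\le C\Lambda\omega(\Lambda).$$
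Concavity gives $\omega(\sqrt2\,t)\le\sqrt2\,\omega(t)$, so the data $(f_k,g_k)$ satisfy (14) on $E=\{x_k\}$. Let $G$ be the resulting extension.

**Boundedness.** Mollifying the indicator of the 2-neighborhood of $E$ gives a smooth function $\chi$ with bounded first and second derivatives. It equals one within distance 1 of $E$ and vanishes beyond distance 3. The data $(f_k,g_k)$ are bounded, so $G$ and $\nabla G$ are bounded within distance 4 of $E$.

Put $f=\chi G$. Both $f$ and $\nabla f=\chi\nabla G+G\nabla\chi$ are bounded. Between two points at distance $t\le1$, the gradient changes by at most $C(\omega(t)+t)\le2C\omega(t)$. For $t>1$, a bound $C\omega(t)$ follows from boundedness. Thus Assumption 2 holds, and Lemma 3 applies. □

Without the sign condition, only the one-point intervals in (8) matter. The example below is a differentiable zigzag in the spirit of Wolfe's nonsmooth example [16].

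**Theorem 2** *Let $n\ge2$ and let $\omega$ be a modulus. Some function satisfying Assumption 2 has a failing run of Algorithm 1 if and only if*
$$\sum_ka_k\Phi(\kappa a_k)<\infty\quad\text{for some }\kappa>0.\tag{16}$$
*In that case the function can be chosen convex with bounded level sets, and the run can use exact line searches and directions $d_k=-h_k+\beta_kd_{k-1}$ with $\beta_k\in\mathbb R$.*

*Proof* Necessity follows from the first assertion of Lemma 1, which is the classical one-step argument [4, 5]. Assume (16), and define
$$f(\xi,w)=\phi(\xi)+H(w),\qquad\phi(\xi)=\frac1\kappa\int_0^{|\xi|}\omega(t)\,dt,$$
where $H(w)=w^2/2$ for $|w|\le1$ and $H(w)=|w|-\frac12$ otherwise. This function is convex and coercive, and it satisfies Assumption 2.

Choose $q\in(0,1)$ with $2q^2/(1+q)^2\ge\mu$. Put $\bar a_0=1$, $\bar a_j=\max\{a_{j-1},a_j\}$ for $j\ge1$, and
$$\xi_k=\max_{j\ge0}\,q^{|k-j|}\Phi(\kappa\bar a_j),\qquad p_k=\omega(\xi_k)/\kappa.$$
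Then $\bar a_k\le p_k\le1$, so $p_0=p_1=1$. Also $q\le\xi_{k+1}/\xi_k\le1/q$, and concavity gives $p_{k+1}\ge qp_k$. If $j$ attains the maximum defining $\xi_k$, then $p_k\le\bar a_j$. Hence
$$\sum_kp_k\xi_k\le\sum_{k,j}q^{|k-j|}\,\bar a_j\Phi(\kappa\bar a_j)<\infty.$$
We may therefore set
$$w_k=1+\sum_{j\ge k}p_{j+1}(\xi_j+\xi_{j+1}),\qquad x_k=\big((-1)^k\xi_k,\ w_k\big).$$
The gradient at $x_k$ is $h_k=((-1)^kp_k,1)$, and $x_{k+1}-x_k$ is a positive multiple of
$$d_k=\frac{1+p_k^2}{p_k+p_{k+1}}\big((-1)^{k+1},\,-p_{k+1}\big).$$

These formulas give $d_0=-h_0$, $h_k^Td_k=-\|h_k\|^2$ and $h_{k+1}^Td_k=0$. Thus (2) and (5) hold, and the searches are exact by convexity. For $k\ge1$, the planar vectors $d_k+h_k$ and $d_{k-1}$ are both orthogonal to $h_k$, so $d_k=-h_k+\beta_kd_{k-1}$ for some $\beta_k$. Condition (3) follows from
$$\frac{\|h_k\|}{\|d_k\|}=\frac{p_k+p_{k+1}}{\sqrt{(1+p_k^2)(1+p_{k+1}^2)}}\ge\frac{p_k+p_{k+1}}2\ge a_k.$$
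Finally, convexity of $\phi$ gives
$$f_k-f_{k+1}\ge p_{k+1}(\xi_k-\xi_{k+1})+p_{k+1}(\xi_k+\xi_{k+1})=2p_{k+1}\xi_k.$$
Therefore
$$\frac{f_k-f_{k+1}}{-h_k^T(x_{k+1}-x_k)}\ge\frac{2p_{k+1}\xi_k}{(p_k+p_{k+1})(\xi_k+\xi_{k+1})}\ge\frac{2q^2}{(1+q)^2}\ge\mu,$$
which is (4). Since $\|h_k\|\ge1$, the run fails. □

## 3 Continuously differentiable problem

We now turn to Assumption 1, the hypothesis used in [1]. The function in Theorem 1 has an unbounded level set, so a different construction is needed.

Call $(a_k)$ *thin* if there are indices $k_1<k_2<\cdots$ such that
$$\sum_ja_{k_j}<\infty,\qquad\lim_{j\to\infty}\ \sum_{k_j<k\le k_{j+1}}a_k=0.\tag{17}$$
A thin sequence tends to zero.

**Lemma 4** *If (8) has a positive solution for some modulus and some $\kappa>0$, then $(a_k)$ is thin.*

*Proof* From (8), $\sum a_k\Phi(\kappa a_k)<\infty$, so $a_k\to0$. If $\sum a_k<\infty$, take $k_j=j$. Otherwise (8) implies $\sum\ell_k=\infty$. The numbers $w_k=(\sum_{m\ge k}a_m\ell_m)^{1/2}$ decrease to zero, and
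$$\sum_k\frac{a_k\ell_k}{w_k}\le2\sum_k(w_k-w_{k+1})<\infty.$$
Partition the indices successively into intervals $I_j=[p_j,p_{j+1}-1]$, each as short as possible subject to $\ell(I_j)\ge w_{p_j}$. By minimality and (8),
$$a(I_j)\le\omega(w_{p_j})/\kappa+a_{p_{j+1}-1}\to0.$$
Let $k_j$ minimize $a_k$ on $I_j$. Then
$$a_{k_j}\le\frac1{\ell(I_j)}\sum_{k\in I_j}a_k\ell_k\le\sum_{k\in I_j}\frac{a_k\ell_k}{w_k},$$
so $\sum a_{k_j}<\infty$. The second sum in (17) is at most $a(I_j)+a(I_{j+1})$, which tends to zero. □

**Lemma 5** *Let $(x_k)$ be a bounded sequence with $r_k=\inf_{j\ne k}\|x_j-x_k\|>0$ for every $k$. Suppose that numbers $f_k$ and vectors $g_k$ satisfy*
$$g_k-x_k\to0,\qquad D_k:=f_k-\tfrac12\|x_k\|^2=o(r_k).$$
*Then there is a $C^1$ function, equal to $\frac12\|x\|^2$ outside a bounded set, with value $f_k$ and gradient $g_k$ at every $x_k$.*

*Proof* Let $\chi$ be smooth, equal to one near the origin, and supported in the open ball of radius $\frac12$. Put
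$$f(x)=\tfrac12\|x\|^2+\sum_k\big[D_k+(g_k-x_k)^T(x-x_k)\big]\,\chi\Big(\frac{x-x_k}{r_k}\Big).$$
The summands have disjoint supports in a bounded set. Their $C^1$ norms are $O(|D_k|/r_k+\|g_k-x_k\|)=o(1)$. Hence the series converges in the $C^1$ norm, and $f$ has the required values and gradients. □

**Theorem 3** *Let $n\ge2$. Some function satisfying Assumption 1 has a failing nonnegative run if and only if $(a_k)$ is thin. In that case the run can be chosen to satisfy (13).*

*Proof* Necessity follows from Lemmas 1 and 4. Suppose that $(a_k)$ is thin. In the plane, put
$$e(t)=(\cos t,\sin t),\qquad t_0=0,\qquad t_k=t_{k-1}+\varphi_k,\qquad u_k=e(t_k+\pi/2).$$
Formula (11) gives $g_k=e(t_{k-1})$ for $k\ge1$. We shall choose points $x_{k+1}=x_k+\ell_ku_k$ and values with $f_k-f_{k+1}\ge a_k\ell_k/2$ that satisfy the hypotheses of Lemma 5. Lemma 3 then completes the proof.

Whenever $f_k-f_{k+1}=a_k\ell_k/2$, it follows from (12) that
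$$D_k-D_{k+1}=\ell_k\big[(x_k-g_k)^Tu_k-\tfrac12a_k+\tfrac12\ell_k\big].\tag{18}$$

**Case (i): $\sum a_k<\infty$.** Here $t_k$ has a finite limit $t_*$. Take
$$\ell_k=4^{-k},\qquad x_k=e(t_*)-\sum_{m\ge k}\ell_mu_m,\qquad f_k=\tfrac12+\tfrac12\sum_{m\ge k}a_m\ell_m.$$
Then $g_k-x_k\to0$ and $D_k\to0$. Summing (18) gives $D_k=o(\ell_k)$. For $i<j$,
$$\|x_j-x_i\|\ge\ell_i-\sum_{i<m<j}\ell_m\ge\tfrac23\ell_i.\tag{19}$$
Thus $r_k\ge\frac23\ell_k$, and Lemma 5 applies.

**Case (ii): $\sum a_k=\infty$.** Now $t_k\to\infty$. We first build a polygonal spiral whose sides use only indices in $S=\{k_1,k_2,\dots\}$. The remaining steps are then inserted at its corners.

*The spiral.* Let $N(\theta)$ be the least $N\in S$ with $t_N-4a_N>\theta$. For large $\theta$, its predecessor $N'$ in $S$ satisfies $t_{N'}-4a_{N'}\le\theta$. By (17), as $\theta\to\infty$,
$$0<t_{N(\theta)}-\theta\le t_{N(\theta)}-t_{N'}+4a_{N'}\to0.$$
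Choose $\theta_0>0$ such that $t_{N(\theta)}-\theta\le1$ for all $\theta\ge\theta_0$, and start from $P_0=e(\theta_0)$. Given $P_m=R_me(\theta_m)$, define
$$N_m=N(\theta_m),\qquad\psi_m=t_{N_m}-\theta_m,$$
$$s_m=2R_m(\sin\psi_m-a_{N_m}),\qquad P_{m+1}=P_m+s_mu_{N_m}.$$
Since $4a_{N_m}<\psi_m\le1$, we have $\sin\psi_m>2a_{N_m}$. In the orthonormal basis $(e(t_{N_m}),u_{N_m})$,
$$P_m=R_m(\cos\psi_m,\,-\sin\psi_m),\qquad P_{m+1}=R_m(\cos\psi_m,\ \sin\psi_m-2a_{N_m}).$$
We can therefore take the next polar angle in the range $t_{N_m}<\theta_{m+1}<t_{N_m}+\psi_m$. It follows that $N_m$ increases strictly, $\theta_m\to\infty$ and $\psi_m\to0$. The same coordinates give
$$\tfrac12(R_m^2-R_{m+1}^2)=R_ma_{N_m}s_m>0,\qquad R_{m+1}^2\ge(1-4a_{N_m})R_m^2.\tag{20}$$
Because $\sum a_{N_m}<\infty$, the radii decrease to a positive limit. Rescale the spiral so that this limit is one. As the radii decrease strictly,
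$$0<\Delta_m:=\inf_{m'\ne m}\|P_m-P_{m'}\|\le s_m\to0.$$

*The corners.* Put $J_0=\{N_0\}$ and $J_m=[N_{m-1}+1,N_m]$ for $m\ge1$. Call the indices in $J_m\setminus\{N_m\}$ *short*, and give them the lengths $\ell_k=\eta_m4^{-k}$, with $\eta_m>0$ to be chosen. Since
$$t_{N_m}-t_{N_{m-1}}\le\psi_{m-1}+\psi_m<\pi,$$
there are $p_m,q_m\ge0$ with
$$\sum_{k\in J_m\setminus\{N_m\}}\ell_ku_k=p_mu_{N_{m-1}}+q_mu_{N_m}.$$
Start these steps at $x_{N_{m-1}+1}=P_m-p_mu_{N_{m-1}}$. They end at $x_{N_m}=P_m+q_mu_{N_m}$. With $x_{N_0}=P_0$ and $q_0=0$, step $N_m$ is then $\ell_{N_m}u_{N_m}$, where
$$\ell_{N_m}=s_m-q_m-p_{m+1}.$$
Define $f_{N_m}=\frac12\|x_{N_m}\|^2$, and $f_k=f_{k+1}+a_k\ell_k/2$ for short $k$.

For $k\in J_m$, the pair $(x_k,f_k)$ depends only on $\eta_m$ and tends to $(P_m,\frac12R_m^2)$ as $\eta_m\to0$. Choose $\eta_m$ so small that, for all $k\in J_m$,
$$\|x_k-P_m\|\le\tfrac14\Delta_m,\qquad|f_k-\tfrac12R_m^2|\le\tfrac14\min\{a_{N_{m-1}}s_{m-1},\,a_{N_m}s_m\}.\tag{21}$$
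Then $s_m/2\le\ell_{N_m}\le s_m$. By (20), (21) and $R_m\ge1$,
$$f_{N_m}-f_{N_m+1}\ge\tfrac12a_{N_m}s_m\ge\tfrac12a_{N_m}\ell_{N_m}.$$

For the finitely many $k<N_0$, work backwards. Choose $\ell_k$ so large that the norm of $x_k=x_{k+1}-\ell_ku_k$ exceeds the norms of all later points by at least one, and put $f_k=f_{k+1}+a_k\ell_k/2$.

*The hypotheses of Lemma 5.* The points are bounded. For $k\in J_m$ with $m\ge1$ we have $|t_{k-1}-\theta_m|\le\psi_{m-1}+\psi_m$. Together with (21) and $R_m\to1$, this gives $g_k-x_k\to0$.

By (21), a point indexed by $J_m$ has distance at least $\Delta_m/2$ from the points indexed by any other $J_{m'}$. Within $J_m$, inequality (19) holds, and every short step satisfies $\ell_k\le\Delta_m/2$. Thus $r_k>0$ for all $k$, and $r_k\ge\frac23\ell_k$ for all large short $k$.

Finally, $D_{N_m}=0$. For short $k\in J_m$, summing (18) from $k$ to $N_m-1$ gives $D_k=o(\ell_k)$, since these lengths decrease geometrically. Hence $D_k=o(r_k)$, and Lemma 5 applies. □

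**Theorem 4** *Let $n\ge2$. Some function satisfying Assumption 1 has a failing run of Algorithm 1 if and only if $c_k\to\infty$. In that case the function can be chosen convex, and the run can use exact line searches and directions $d_k=-h_k+\beta_kd_{k-1}$ with $\beta_k\in\mathbb R$.*

*Proof* A failing run implies (16) for some modulus, so $a_k\to0$. Conversely, let $a_k\to0$, and let $M_j$ be the number of indices with $a_k>1/j$. The function
$$\Phi(t)=\sum_{j\ge1}\frac{2^{-j}}{1+M_j}\max\{t-1/j,\,0\}$$
is convex, strictly increasing and unbounded, with $\Phi(0)=0$ and $\Phi(t)\le t$. Its inverse is therefore a modulus. Since $\sum_k\Phi(a_k)\le1$, Theorem 2 supplies the example. □

## 4 Applications

We say that $(c_k)$ *guarantees convergence* for a class of functions and runs if no run in that class fails. In this section $n\ge3$ under Assumption 2, and $n\ge2$ under Assumption 1. Hölder gradients of exponent $\sigma\in(0,1]$ correspond to $\omega(t)=t+t^\sigma$, for which $\Phi(t)\asymp t^{1/\sigma}$ on bounded intervals.

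### 4.1 Nondecreasing bounds

**Corollary 1** *Let $(c_k)$ be nondecreasing. Under Assumption 1, and under Assumption 2 with any modulus, it guarantees convergence of nonnegative runs if and only if $\sum c_k^{-2}=\infty$.*

*Proof* If $\sum a_k^2<\infty$, then $\ell_k=a_k$ solves (8) with $\kappa=1$ for every modulus. Solvability of (8) implies thinness by Lemma 4. If $(a_k)$ is thin and nonincreasing, then
$$\sum_{k>k_1}a_k^2\le\sum_ja_{k_j}\sum_{k_j<k\le k_{j+1}}a_k<\infty.$$
These three properties are therefore equivalent. Apply Lemma 2 and Theorems 1 and 3. □

Table 1 follows from Corollary 1 and Theorems 2 and 4.

**Table 1** Exponents $p\ge0$ for which $c_k=(k+1)^p$ guarantees convergence

| Functions | Nonnegative runs | All runs |
|---|---|---|
| Bounded below, Lipschitz gradient | $p\le1/2$ | $p\le1/2$ |
| Bounded below, $\sigma$-Hölder gradient | $p\le1/2$ | $p\le\sigma/(1+\sigma)$ |
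| $C^1$, bounded level set | $p\le1/2$ | $p=0$ |

### 4.2 The Zoutendijk condition

Monotonicity cannot be omitted from Corollary 1. In fact, the criteria of [6, 7] fail for every modulus weaker than Lipschitz, even when $\beta_k>0$.

**Corollary 2** *Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$. Then some function satisfying Assumption 2 has a run with $\beta_k>0$ that satisfies (13) and*
$$\sum_k\frac{(h_k^Td_k)^2}{\|d_k\|^2}=\sum_k\frac{\|h_k\|^4}{\|d_k\|^2}=\infty.$$

*Proof* Choose $\epsilon_i\in(0,1)$ with $\Phi(\epsilon_i)\le2^{-i}\epsilon_i$ for $i\ge1$. Let $a_2,a_4,\dots$ list each $\epsilon_i$ exactly $\lceil\epsilon_i^{-2}\rceil$ times, and put $a_{2j-1}=2^{-j}$. Then $\sum a_k^2=\infty$, while $\sum_j a_{2j}\Phi(a_{2j})<\infty$.

Take $\ell_k=\Phi(a_k)$ for even $k$ and $\ell_k=3$ for odd $k$. An interval with $N\ge1$ odd indices satisfies $a(I)\le2N+1\le\ell(I)\le\omega(\ell(I))$. Every other nonempty interval is a single even index, for which $a_k=\omega(\ell_k)$. Thus (8) holds with $\kappa=1$, and Lemma 2 and Theorem 1 apply. The parameters in Lemma 3 are positive because $a_k<1$ for $k\ge1$. □

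### 4.3 Bounds with sparse exceptions

The test (7) also gives thresholds strictly between the two columns of Table 1.

**Corollary 3** *Let $0<\sigma<1$, $1<r<2$ and $p\ge0$. Put $c_k=2^k$ when $k=\lfloor j^r\rfloor$ for some integer $j\ge1$, and $c_k=(k+1)^p$ otherwise. Under Assumption 2 with $\omega(t)=t+t^\sigma$, this sequence guarantees convergence of nonnegative runs if and only if*
$$p\le p_*:=\frac{\sigma+r-1}{r(1+\sigma)}.$$

*Proof* Decreasing $p$ strengthens (3), so it suffices to consider $p\ge p_*$. Let $I_j$ consist of the integers strictly between $\lfloor j^r\rfloor$ and $\lfloor(j+1)^r\rfloor$, and let $I_0=\{0\}$. For large $j$, we have $a_k\asymp j^{-rp}$ on $I_j$ and $a(I_j)\asymp j^{r-1-rp}$. Since $p_*>(r-1)/r$, all the sums $a(I_j)$ are bounded by some $M$.

Applying (8) to each $I_j$ shows that its solvability requires
$$\sum_jj^{-rp+(r-1-rp)/\sigma}<\infty,$$
which is equivalent to $p>p_*$.

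Conversely, let $p>p_*$. Put $\ell_k=a_k\Phi(a(I_j))/a(I_j)$ on each nonempty $I_j$, and $\ell_k=1+2M$ at the exceptional indices. Then $\sum a_k\ell_k<\infty$. For $I\subset I_j$, convexity gives $\ell(I)\ge\Phi(a(I))$. An interval containing $N\ge1$ exceptional indices satisfies $a(I)\le N+(N+1)M\le\ell(I)$. Hence (8) holds with $\kappa=1$. Lemma 2 and Theorem 1 complete the proof. □

## 5 Discussion

Under sufficient descent and the WWP line search, Theorems 3 and 4 determine how far the trust region hypothesis in [1] can be weakened for $C^1$ functions with a bounded level set. For unrestricted directions, a bounded subsequence of $(c_k)$ is necessary and sufficient. For nonnegative CG directions and nondecreasing bounds, all the growth allowed in the Lipschitz theory remains admissible.

These results concern what follows from (2)–(6). They do not assert that a particular named formula for $\beta_k$ fails. The steps in the examples of Theorems 1 and 3 are stationary along the search line and satisfy the strong Wolfe conditions, but we do not claim that they minimize $f$ on that line.

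One case remains open. If a modulus is prescribed and the level set is also required to be bounded, divergence of (7) for every $\kappa>0$ still guarantees convergence of nonnegative runs. We have not determined whether it is then necessary.

## References

1. Liu, H., Feng, H.: A conjugate gradient algorithm without Lipchitz continuity and its applications. J. Appl. Math. Comput. **70**, 3257–3280 (2024)
2. Yuan, G., Yang, H., Zhang, M.: Adaptive three-term PRP algorithms without gradient Lipschitz continuity condition for nonconvex functions. Numer. Algorithms **91**, 145–160 (2022)
3. Li, B., Ni, T., Zhang, Z.: A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930 (2022)
4. Wolfe, P.: Convergence conditions for ascent methods. SIAM Rev. **11**, 226–235 (1969)
5. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
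6. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37–86. North-Holland, Amsterdam (1970)
7. Dai, Y., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y.: Convergence properties of nonlinear conjugate gradient methods. SIAM J. Optim. **10**, 345–358 (1999)
8. Dai, Y.: Convergence analysis of nonlinear conjugate gradient methods. In: Optimization and Regularization for Computational Inverse Problems and Applications. Springer, Berlin (2010)
9. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
10. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
11. Mascarenhas, W.F.: The divergence of the BFGS and Gauss Newton methods. Math. Program. **147**, 253–276 (2014)
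12. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
13. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
14. Glaeser, G.: Étude de quelques algèbres tayloriennes. J. Analyse Math. **6**, 1–124 (1958)
15. Azagra, D., Mudarra, C.: $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. Adv. Math. **389**, 107928 (2021)
16. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study **3**, 145–173 (1975)
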